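# Spatial discretizations of arbitrary spans of multivariate Chebyshev polynomials without oversampling and with subquadratic arithmetic complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the span of $n$ arbitrary tensor product Chebyshev polynomials in $d$ variables, of degree at most $N$ in each variable. The established sampling sets for such spans either lack structure, so that a matrix-vector product costs at least $n^2$ operations, or come from lattices whose transforms carry a factor of up to $2^d$. We show that in exact real arithmetic both drawbacks can be avoided.

A randomized construction with $O(dn\log n)$ operations yields exactly $n$ nodes that are unisolvent with probability one. After a precomputation of $O(dn^{3/2}\log N+n^{1.686})$ operations, evaluation and direct reconstruction each take $O(dn^{1.626})$ operations. Recent preprints on matrix multiplication lower these two exponents to $1.626$ and $1.563$.

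With additional factors polynomial in $N$, the method extends to all polynomial product bases and to unknown index sets. We also show that an almost linear method for all such bases, with nodes independent of the basis, would give a much faster algorithm for the maximum cut problem. The sampling matrices are not claimed to be well conditioned.

## 1 Introduction

For a finite index set $I\subset\mathbb N_0^d$ with $n=|I|$, let $\mathrm C\Pi(I)$ be the space of polynomials

$$P(\boldsymbol x)=\sum_{\boldsymbol k\in I}\hat c_{\boldsymbol k}T_{\boldsymbol k}(\boldsymbol x),\qquad T_{\boldsymbol k}(\boldsymbol x)=\prod_{j=1}^dT_{k_j}(x_j),\qquad T_k(\cos\theta)=\cos(k\theta).$$

A finite set $\mathcal X\subset[-1,1]^d$ is a *spatial discretization* of $\mathrm C\Pi(I)$ if the matrix $\boldsymbol C(\mathcal X,I)=(T_{\boldsymbol k}(\boldsymbol x))_{\boldsymbol x\in\mathcal X,\boldsymbol k\in I}$ has full column rank. Adaptive methods produce index sets of no particular shape. For this reason, Kämmerer [14] asks for discretizations of arbitrary spans that are efficient in three respects: they should be cheap to construct, contain few nodes, and admit a fast reconstruction.

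Weighted random sampling meets the first two demands [10], but its matrices are dense and unstructured. Cosine transformed rank-1 lattices [15, 20] and their unions [14] admit fast Fourier transforms. They treat $P$ as a trigonometric polynomial whose frequencies form the mirrored set $\mathcal M(I)$ of all sign changes of the elements of $I$. Their costs are therefore governed by

$$m:=|\mathcal M(I)|=\sum_{\boldsymbol k\in I}2^{\|\boldsymbol k\|_0},$$

which can be as large as $2^dn$. Subsampling a lattice [3] saves nodes but does not shorten the transform. For downward closed sets, interpolation at $n$ nodes is possible in almost linear time [12]. However, the downward closure of a general index set can also be exponentially large in $d$.

In particular, once the indices have $\log_2n$ nonzero components, we have $m\ge n^2$ and the lattice transforms are no faster than a dense product. We know of no earlier discretization of arbitrary spans whose reconstruction cost is subquadratic in $n$ and polynomial in $d$.

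Our main result, Theorem 4.3, provides one. It has the smallest possible number of nodes, and the mirrored set enters none of its bounds. Evaluation and reconstruction cost $O(dn^\gamma)$ operations after a precomputation of $O(dn^{3/2}\log N+n^\sigma)$ operations. Published bounds on matrix multiplication permit $(\gamma,\sigma)=(1.626,1.686)$, and recent preprints permit $(1.563,1.626)$, cf. Section 2.3. The reconstruction is direct, so no iteration count has to be added.

| Approach | Nodes | Construction | Evaluation | Solver |
|---|---|---|---|---|
| weighted random nodes [10] | $n\log n$ | $dn\log n$ | $n^2\log n$ | iterative |
| single lattice [15] | $mn$ | $dmn$ | $mn\log^2m$ | direct |
| multiple lattices [14, Thm. 4.3] | $m\log n$ | $dn$ | $m(d+\log n)\log n$ | iterative |
| Theorem 4.3 below | exactly $n$ | $dn\log n$ | $dn^{\gamma}$ | direct |

*Table 1.1: Complexities for arbitrary index sets, where $n\le m\le2^dn$. The lattice rows are taken from [14] and assume $N\lesssim m/\log n$. Setting up the matrix in the first row and the precomputation in the last row are not included.*

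The construction sorts the indices into a prefix tree and cuts off each subtree as soon as it contains at most about $\sqrt n$ indices. At most $\sqrt n$ prefixes then survive on each level. Hence all dense linear systems have order about $\sqrt n$ or less. The expensive step is to remove the subtrees already solved from the later sampling values. The nodes are arranged so that this step reduces to a few rectangular matrix products.

Several ingredients come from earlier work:

- Removing identified columns step by step is the strategy of [14, Section 3].
- Working prefix by prefix with random anchors goes back to Zippel [24].
- Counting branches of a prefix tree to obtain a staircase resembles the correspondence of Cerlienco and Mureddu [8].
- Our nodes have the shape used in tensor train cross approximation [19].
- Rectangular matrix products were applied to polynomial evaluation problems in [6, 17].

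The contribution here is the cut at $\sqrt n$ together with an elimination order that needs no additional samples.

**Remark 1.1.** Our results concern arithmetic complexity. They rely on fast matrix multiplication, the stored data consist of $O(dn^{3/2})$ numbers, and we report no numerical tests. If the indices have few nonzero components, the lattice transforms of [14] are faster, although they use more nodes. We prove no bound on the condition number for the set of $n$ nodes. Section 5.3 gives a weak stability bound for a variant with fewer than $3n$ nodes.

Section 2 collects the tools, Section 3 defines the nodes, and Section 4 proves the main result. Section 5 treats other bases, unknown index sets, perturbed data, and an obstacle to almost linear complexity.

#### Notation

We write $[r]=\{1,\dots,r\}$, and $N\ge2$ is an upper bound on all components of the indices. The parts of a vector $\boldsymbol x$ before and after position $j$ are $\boldsymbol x_{<j}$ and $\boldsymbol x_{>j}$. Empty products equal one. The orthonormal scaling of $T_{\boldsymbol k}$ in [14] only rescales the columns of $\boldsymbol C(\mathcal X,I)$.

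An *operation* is an exact arithmetic operation, a comparison, or the draw of a uniform random number from $[-1,1]$. We also use one square root. An algorithm is *linear* if it only adds data and multiplies them by numbers that do not depend on the data. The notation $\tilde O$ suppresses polylogarithmic factors.

## 2 Generic nodes, univariate transforms, matrix products

### 2.1 Generic nodes

**Lemma 2.1.** *Let $\phi_1,\dots,\phi_r$ be linearly independent polynomials, and let $\boldsymbol w^{(1)},\dots,\boldsymbol w^{(r)}$ be independent and uniformly distributed in a cube. Then $(\phi_i(\boldsymbol w^{(a)}))_{a,i\in[r]}$ is almost surely invertible.*

*Proof.* By linear independence, the vectors $(\phi_i(\boldsymbol w))_{i\in[r]}$ span $\mathbb R^r$ as $\boldsymbol w$ varies. The determinant is thus a nonzero polynomial in the nodes. ∎

### 2.2 Univariate transforms

We use three standard facts.

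- For degree less than $L$, conversion between the Chebyshev and the monomial basis costs $\tilde O(L)$ operations in either direction [5].
- Evaluation of such a polynomial at $g$ points costs $\tilde O(g+L)$ operations, and interpolation at $g$ distinct points costs $\tilde O(g)$ [11, Chapter 10]. These algorithms and the conversions are linear.
- A linear algorithm for a matrix yields one for its transpose of the same order of cost, up to the number of rows and columns [7, Chapter 13]. This is the *transposition principle*.

Let $\xi$ be uniformly distributed in $[-1,1]$ and put

$$\xi_b:=T_{b-1}(\xi),\qquad b\in\mathbb N.\tag{2.1}$$

Such nodes were used for sparse interpolation in [16].

**Lemma 2.2.** *Let $K\subset\mathbb N_0$ have $g\ge1$ elements, and let $v$ be uniform in $[-1,1]$ and independent of $\xi$. Assume that $T_t(\xi)$ and $T_t(v)$ are available for $t\in K$. Almost surely, linear algorithms perform the following tasks for all $p\in\mathrm C\Pi(K)$.*

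1. *Compute $p(\xi_1),\dots,p(\xi_L)$ from the coefficients of $p$ with $\tilde O(g+L)$ operations.*
2. *Compute the coefficients from $p(\xi_1),\dots,p(\xi_g)$ with $\tilde O(g)$ operations.*
3. *Compute the coefficients from $p(\xi_1),\dots,p(\xi_{g-1}),p(v)$ with $\tilde O(g)$ operations.*

*Proof.* The numbers $\lambda_t=T_t(\xi)$ are almost surely distinct, and $T_t(\xi_b)=T_{b-1}(\lambda_t)$. Hence the map in 1 is the transpose of the evaluation of a Chebyshev expansion of degree less than $L$ at the points $\lambda_t$. The facts above give 1 and 2.

For 3, apply 2 to the data $(p(\xi_1),\dots,p(\xi_{g-1}),0)$ and $(0,\dots,0,1)$, with results $p_0$ and $p_1$. The polynomial $p_1$ is nonzero and independent of $v$, so $p_1(v)\ne0$ almost surely. Then $p=p_0+\frac{p(v)-p_0(v)}{p_1(v)}\,p_1$. ∎

### 2.3 Matrix products

Let $\omega$ be the exponent of square matrix multiplication over $\mathbb R$. Let $\omega(1,2,1)$ be the exponent for multiplying an $r\times r^2$ matrix by an $r^2\times r$ matrix. Throughout, we fix

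$$\gamma>\frac{\omega(1,2,1)}2,\qquad \sigma>\frac{\omega+1}2,\qquad B:=\lceil\sqrt n\,\rceil .$$

Both exponents exceed $3/2$, and implied constants may depend on them. The following bounds are standard [7, Chapters 15 and 16].

* **(M1)** A polylogarithmic number of products of $O(B)\times O(n)$ by $O(n)\times O(B)$ matrices costs $O(n^\gamma)$ operations. If one factor is fixed, the algorithm is linear in the other.
* **(M2)** Multiplying or inverting matrices of order $r\le B$ costs $O(r^{2\sigma-1})=O(r\,n^{\sigma-1})$ operations.

Strassen's algorithm already permits $\gamma=\sigma=1.904$. The bounds $\omega<2.371339$ and $\omega(1,2,1)\le3.250035$ from [1] permit $(\gamma,\sigma)=(1.626,1.686)$. The preprint [2, Theorems 1.1 and 1.2], which builds on [18, 22], gives $\omega\le9/4$ and $\omega(1,2,1)\le25/8$ over every field. This permits $(\gamma,\sigma)=(1.563,1.626)$.

## 3 Constructing the sampling set

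Lemma 2.1 covers $n\le2$, so we assume $n\ge3$. Then $B<n$.

### Heavy and light prefixes

For $0\le j\le d$, let $I_j$ be the set of prefixes $(k_1,\dots,k_j)$ of the indices $\boldsymbol k\in I$. For $\alpha\in I_j$ we define

$$I[\alpha]:=\{\boldsymbol l\in\mathbb N_0^{d-j}:(\alpha,\boldsymbol l)\in I\},\qquad s(\alpha):=|I[\alpha]|,\qquad P_\alpha:=\sum_{\boldsymbol l\in I[\alpha]}\hat c_{(\alpha,\boldsymbol l)}T_{\boldsymbol l}.$$

Thus $P_\alpha$ is a polynomial in $\boldsymbol x_{>j}$. The *children* of $\beta\in I_{j-1}$ are the prefixes $(\beta,t)\in I_j$, and $K(\beta)$ is the set of these $t$.

A prefix $\alpha$ is *heavy* if $s(\alpha)>B$. It is *light* if it is not heavy but is the child of a heavy prefix. A heavy prefix without heavy children is *terminal*.

The empty prefix is heavy and no prefix of length $d$ is. Hence every $\boldsymbol k\in I$ has exactly one light prefix. Denoting by $H_j$ the set of heavy prefixes of length $j$, we obtain

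$$\sum_{\alpha\text{ light}}s(\alpha)=n,\qquad |H_j|<\frac nB\le B.\tag{3.1}$$

### The equations of a heavy prefix

During the reconstruction, each heavy prefix $\beta$ inherits $B$ values of $P_\beta$. It has to pass $\min(s(\alpha),B)$ values on to each child $\alpha$. The number of new equations it needs is therefore

$$e(\beta):=\sum_{t\in K(\beta)}\min\big(s(\beta,t),B\big)-B .$$

For $c\in[B]$ put

$$K_c(\beta):=\{t\in K(\beta):s(\beta,t)\ge c\},\qquad g_c(\beta):=|K_c(\beta)|,$$

so that $e(\beta)=\sum_{c\in[B]}g_c(\beta)-B$. The equations are selected from

$$\bar E(\beta):=\{(c,b):c\in[B],\ 1\le b<g_c(\beta)\}.$$

If $\beta$ is not terminal, then all $g_c(\beta)$ are positive and $|\bar E(\beta)|=e(\beta)$. If $\beta$ is terminal, then $|\bar E(\beta)|\ge e(\beta)=s(\beta)-B\ge1$.

In both cases, let $E(\beta)$ consist of the first $e(\beta)$ pairs of $\bar E(\beta)$ in lexicographic order, where $c$ is compared first. Since $g_c(\beta)$ does not increase with $c$, the sets $\bar E(\beta)$ and $E(\beta)$ are downward closed in $\mathbb N^2$.

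### The nodes

For $j\in[d]$ we define

$$D_j(c,b):=\{\beta\in H_{j-1}:(c,b)\in E(\beta)\},\qquad Q_j:=\{(a,b,c)\in\mathbb N^3:a\le|D_j(c,b)|\}.$$

Draw $\boldsymbol u^{(1)},\dots,\boldsymbol u^{(B)},\boldsymbol v^{(1)},\dots,\boldsymbol v^{(B)}\in[-1,1]^d$ and $\xi\in[-1,1]$ independently and uniformly. The sampling set $\mathcal X$ consists of $\boldsymbol v^{(1)},\dots,\boldsymbol v^{(B)}$ and the nodes

$$\boldsymbol x_j(a,b,c):=\big(\boldsymbol u^{(a)}_{<j},\ \xi_b,\ \boldsymbol v^{(c)}_{>j}\big),\qquad j\in[d],\quad(a,b,c)\in Q_j.\tag{3.2}$$

For now we regard $\mathcal X$ as a list. Theorem 4.3 implies that its entries are almost surely distinct.

**Lemma 3.1.** *The list $\mathcal X$ has $n$ entries and can be built with $O(dn\log n)$ operations. Every $(a,b,c)\in Q_j$ satisfies $a,c\le B$ and $abc\le n$.*

*Proof.* Let $h$ be the number of heavy prefixes. Their children are the light prefixes and the $h-1$ nonempty heavy prefixes. By (3.1), the number of entries is

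$$B+\sum_{\beta\text{ heavy}}e(\beta)=B+\big(n+(h-1)B\big)-hB=n .$$

The set $D_j(c,b)$ shrinks as $b$ or $c$ grows. Hence $Q_j$ is downward closed, which gives $abc\le|Q_j|\le n$. Moreover, $a\le|H_{j-1}|\le B$.

Sorting $I$ yields the prefix tree and all sizes with $O(dn\log n)$ operations. The numbers $g_c(\beta)$ cost $O(|K(\beta)|+B)$ operations for each heavy $\beta$, which is $O(n)$ per level. Collecting the sets $D_j(c,b)$ and writing down the nodes stays within the claimed bound. ∎

## 4 Theory on evaluation and reconstruction

The precomputation starts with tables. For $\boldsymbol k\in I$, $a,c\in[B]$, and all $j$, we store $T_{k_j}(v_j^{(c)})$ and

$$U_j(a,\boldsymbol k):=\prod_{i<j}T_{k_i}(u_i^{(a)}),\qquad V_j(c,\boldsymbol k):=\prod_{i>j}T_{k_i}(v_i^{(c)}),$$

including $V_0$. Writing $\xi=\cos\theta$, we also store the powers $\mathrm e^{\mathrm ik_j\theta}$ of $\xi+\mathrm i\sqrt{1-\xi^2}$. A single value $T_k(x)$ costs $O(\log N)$ operations by the doubling formulas. Thus the tables cost $O(dn^{3/2}\log N)$ operations.

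### 4.1 Evaluation

**Lemma 4.1.** *For each $j\in[d]$, a linear algorithm with $O(n^\gamma)$ operations evaluates any $P\in\mathrm C\Pi(I)$ at all nodes $\boldsymbol x_j(a,b,c)$ with $(a,b,c)\in Q_j$.*

*Proof.* Round $a$ and $c$ up to powers of two, capped at $B$, and call the results $a_0$ and $c_0$. Put $b_0=\lfloor4n/(a_0c_0)\rfloor$. By Lemma 3.1, the resulting $O(\log^2n)$ boxes $[a_0]\times[b_0]\times[c_0]$ cover $Q_j$.

Fix one box, and let $M=\lceil B/a_0\rceil$ and $M'=\lceil b_0/M\rceil$. Then

$$B\le a_0M\le2B,\qquad c_0M'\le\frac{4n}{a_0M}+c_0\le5B .$$

Write $b-1=b'+Mb''$ with $0\le b'<M$ and $0\le b''<M'$. Since $T_{k_j}(\xi_b)=\cos(k_j(b-1)\theta)$, we have

$$P\big(\boldsymbol x_j(a,b,c)\big)=\operatorname{Re}\sum_{\boldsymbol k\in I}\Big(\hat c_{\boldsymbol k}\,U_j(a,\boldsymbol k)\,\mathrm e^{\mathrm ik_jb'\theta}\Big)\Big(\mathrm e^{\mathrm ik_jMb''\theta}\,V_j(c,\boldsymbol k)\Big).$$

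The right side is the real part of a matrix product. Its rows are indexed by at most $2B$ pairs $(a,b')$, its columns by at most $5B$ pairs $(b'',c)$, and its inner dimension is $n$. Forming the factors costs $O(nB)$ operations. Now apply (M1). ∎

### 4.2 A single heavy prefix

For $\alpha\in I_j$ and $c\in[B]$ let $y_\alpha(c):=P_\alpha(\boldsymbol v^{(c)}_{>j})$. For $\beta\in H_{j-1}$ consider the univariate polynomials

$$p_{\beta,c}(x):=P_\beta\big(x,\boldsymbol v^{(c)}_{>j}\big)=\sum_{t\in K(\beta)}y_{(\beta,t)}(c)\,T_t(x).$$

They satisfy

$$p_{\beta,c}\big(v_j^{(c)}\big)=y_\beta(c).\tag{4.1}$$

The order of inputs and outputs in the next lemma matters. It will allow all heavy prefixes of one level to share their nodes.

**Lemma 4.2.** *Let $\beta\in H_{j-1}$. Almost surely, there is a linear procedure which is given $y_\beta(1),\dots,y_\beta(B)$ and then runs in rounds $c=1,\dots,B$ as follows.*

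- *In round $c$ it receives the values $p_{\beta,c}(\xi_b)$ with $(c,b)\in E(\beta)$, and it returns $y_{(\beta,t)}(c)$ for all $t\in K(\beta)$.*
- *At the end it returns the coefficients of $P_\alpha$ for all light children $\alpha$ of $\beta$.*

*The procedure takes $\tilde O(Bs(\beta))$ operations. Beyond the tables, its precomputation takes $O(n^{\sigma-1}\sum_\alpha s(\alpha))$ operations, where $\alpha$ runs over the light children of $\beta$.*

*Proof.* We abbreviate $K_c=K_c(\beta)$, $g_c=g_c(\beta)$, and $p_c=p_{\beta,c}$.

*Light children.* For a light child $\alpha$, the matrix

$$\boldsymbol W_\alpha:=\big(T_{\boldsymbol l}(\boldsymbol v^{(c)}_{>j})\big)_{c\in[s(\alpha)],\,\boldsymbol l\in I[\alpha]}$$

is invertible by Lemma 2.1. We precompute its inverse using (M2). The values $y_\alpha(1),\dots,y_\alpha(s(\alpha))$ then give the coefficients of $P_\alpha$, and hence all $y_\alpha(c)$ with $c\in[B]$, in $O(Bs(\alpha))$ operations. Consequently, when round $c$ begins, $y_{(\beta,t)}(c)$ is known for every $t\notin K_c$.

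*Complete rounds.* Call round $c$ complete if $g_c\ge1$ and $E(\beta)$ contains all pairs $(c,b)$ with $b<g_c$. By (4.1), we then know $p_c$ at $\xi_1,\dots,\xi_{g_c-1}$ and at $v_j^{(c)}$. We subtract the terms with $t\notin K_c$ by Lemma 2.2(1) and obtain the other $g_c$ coefficients by Lemma 2.2(3). This takes $\tilde O(|K(\beta)|)$ operations. If $\beta$ is not terminal, every round is complete and the proof is finished.

*Terminal prefixes.* Let $\beta$ be terminal, and let $(c^*,b^*)$ be the last pair of $E(\beta)$. The rounds $c<c^*$ are complete. We show that all of $P_\beta$ can be computed in round $c^*$. The remaining outputs then follow by evaluation.

Consider two groups of linear functionals of $P_\beta\in\mathrm C\Pi(I[\beta])$:

* **(F1)** $y_{(\beta,t)}(c)$ for $c<c^*$ and $t\in K_c$, together with $p_{c^*}(\xi_b)$ for $b\le b^*$;
* **(F2)** $y_{(\beta,t)}(c)$ for $c>c^*$ and $t\in K_c$, together with $p_{c^*}(\xi_b)$ for $b^*<b\le g_{c^*}$.

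These values determine $P_\beta$ with $\tilde O(Bs(\beta))$ operations. Indeed, (F1) determines the children with $t\notin K_{c^*}$. Lemma 2.2(2) then gives $y_{(\beta,t)}(c^*)$ for $t\in K_{c^*}$, and the matrices $\boldsymbol W_\alpha^{-1}$ give the remaining children. As there are $\sum_cg_c=s(\beta)$ functionals, they form a coordinate system of $\mathrm C\Pi(I[\beta])$.

Counting the pairs in $E(\beta)$ gives

$$s(\beta)-B=\sum_{c<c^*}(g_c-1)+b^* .$$

Hence (F2) contains exactly $r:=B-c^*+1$ functionals, and the common kernel $Z$ of (F1) has dimension $r$.

We claim that an element of $Z$ is almost surely determined by its values at the $r$ points $\boldsymbol v^{(c)}_{>j-1}$ with $c^*\le c\le B$. The space $Z$ depends only on $\xi$ and on $\boldsymbol v^{(c)}_{>j}$ for $c\le c^*$. Since $b^*<g_{c^*}$, it contains an element whose restriction $p_{c^*}$ is not the zero polynomial. The number $v_j^{(c^*)}$ is independent of these data. Therefore, evaluation at $\boldsymbol v^{(c^*)}_{>j-1}$ is almost surely nonzero on $Z$. Its kernel has dimension $r-1$ and is independent of the points with $c>c^*$. Lemma 2.1, applied conditionally to this kernel, proves the claim.

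In round $c^*$ the coordinates (F1) are known. We compute the polynomial $\tilde P$ that has these coordinates and zeros in (F2). Then $P_\beta-\tilde P$ lies in $Z$, and its values at the $r$ points follow from the given numbers $y_\beta(c)$. Multiplication by a precomputed inverse of order $r$ and by a basis matrix of $Z$ yields $P_\beta-\tilde P$. All this takes $\tilde O(Bs(\beta))$ operations.

It remains to precompute these two matrices. We take the basis of $Z$ that is dual to (F2).

- The element dual to $y_{(\beta,t)}(c)$ has only one nonzero child, whose coefficients form column $c$ of $\boldsymbol W_{(\beta,t)}^{-1}$.
- In the element dual to $p_{c^*}(\xi_b)$, the children with $t\notin K_{c^*}$ vanish. Every other child is a multiple of column $c^*$ of $\boldsymbol W_{(\beta,t)}^{-1}$, and one application of Lemma 2.2(2) gives the multipliers.

Thus the $s(\beta)\times r$ basis matrix costs $\tilde O(Bs(\beta))$ operations. Evaluating the basis at the $r$ points takes $\lceil s(\beta)/B\rceil$ products of order at most $B$, and one inversion follows. By (M2), $s(\beta)>B$, and $\sigma>3/2$, the total is $O(s(\beta)n^{\sigma-1})$. ∎

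### 4.3 Joining the prefixes

**Theorem 4.3.** *Let $d\in\mathbb N$, and let $I\subset\{0,\dots,N\}^d$ be an arbitrary set of $n$ indices. In exact real arithmetic, the following holds for the sampling set $\mathcal X$ of Section 3 with probability one.*

1. *The set $\mathcal X$ has exactly $n$ elements and is constructed with $O(dn\log n)$ operations. The matrix $\boldsymbol C=\boldsymbol C(\mathcal X,I)$ is invertible.*
2. *After a precomputation of $O(dn^{3/2}\log N+n^\sigma)$ operations, each product of a vector with $\boldsymbol C$, $\boldsymbol C^{-1}$, or one of their transposes takes $O(dn^\gamma)$ operations.*

*Proof.* Lemma 3.1 gives the number of entries and the cost of the construction. The values $P(\boldsymbol v^{(c)})$ cost $O(nB)$ operations using $V_0$, and Lemma 4.1 covers the other nodes. This settles the product with $\boldsymbol C$.

We reconstruct $P$ from its sampling values in stages $j=1,\dots,d$. At the beginning of stage $j$, the following data are known:

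- the coefficients $\hat c_{\boldsymbol k}$ of all $\boldsymbol k$ whose light prefix has length less than $j$;
- the values $y_\beta(c)$ for all $\beta\in H_{j-1}$ and $c\in[B]$.

For $j=1$ these data are just the samples $P(\boldsymbol v^{(c)})$.

*Stage $j$.* Let $R_j$ be the sum of the known terms of $P$. The other indices are exactly those whose prefix of length $j-1$ is heavy. Hence

$$(P-R_j)\big(\boldsymbol x_j(a,b,c)\big)=\sum_{\beta\in H_{j-1}}T_\beta\big(\boldsymbol u^{(a)}_{<j}\big)\,p_{\beta,c}(\xi_b).\tag{4.2}$$

We compute the left side for all $(a,b,c)\in Q_j$ by applying Lemma 4.1 to $R_j$.

Next we run the procedures of Lemma 4.2 for all $\beta\in H_{j-1}$ side by side. Suppose that they have all finished the rounds before $c$. Let $q_c(\beta)$ be the number of pairs in $E(\beta)$ with first entry $c$, and let $b_c=\max_\beta q_c(\beta)$. Then $\beta\in D_j(c,b)$ holds precisely if $b\le q_c(\beta)$. For $b=0,1,\dots,b_c$ we perform two steps.

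**(a)** If $b\ge1$, consider the equations (4.2) with $a\le|D_j(c,b)|$. Every $\beta\notin D_j(c,b)$ has $q_c(\beta)<b$, so $p_{\beta,c}(\xi_b)$ is known from an earlier step (b). Subtracting these terms leaves a square system with the matrix

$$\big(T_\beta(\boldsymbol u^{(a)}_{<j})\big)_{a\le|D_j(c,b)|,\ \beta\in D_j(c,b)}.\tag{4.3}$$

It is invertible by Lemma 2.1. Its precomputed inverse yields $p_{\beta,c}(\xi_b)$ for all $\beta\in D_j(c,b)$.

**(b)** Every $\beta$ with $q_c(\beta)=b$ has now received all inputs of its round $c$. We run that round, which returns the coefficients of $p_{\beta,c}$. Then we evaluate $p_{\beta,c}$ at $\xi_1,\dots,\xi_{b_c}$ by Lemma 2.2(1).

After round $B$, the procedures have returned the coefficients below all light prefixes of length $j$ and the values $y_\alpha(c)$ for all $\alpha\in H_j$. These are the data required for stage $j+1$. After stage $d$, all coefficients are known.

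The algorithm is linear. It relies on finitely many events of probability one, none of which depends on $P$. It therefore computes a left inverse of the square matrix $\boldsymbol C$. Thus $\boldsymbol C$ is invertible, the nodes are distinct, and the algorithm applies $\boldsymbol C^{-1}$.

*Cost of a stage.* Evaluating $R_j$ costs $O(n^\gamma)$. Since $\sum_{\beta\in H_{j-1}}s(\beta)\le n$, the procedures of Lemma 4.2 cost $\tilde O(Bn)$ in total. Step (a) costs $O(B)$ per node. Since $\sum_cb_c\le|Q_j|\le n$, the evaluations in step (b) cost

$$\sum_{\beta\in H_{j-1}}\sum_{c\in[B]}\tilde O\big(|K(\beta)|+b_c\big)=\tilde O(Bn).$$

As $\gamma>3/2$, each stage costs $O(n^\gamma)$. The transposition principle gives the same bounds for the transposes.

*Precomputation.* The tables cost $O(dn^{3/2}\log N)$. By (3.1), the precomputations of Lemma 4.2 add up to $O(n^\sigma)$. The matrices (4.3) have order at most $B$, and their orders sum to $n-B$ over all $j,c,b$. By (M2), their inverses also cost $O(n^\sigma)$. ∎

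**Remark 4.4.** Each event used in the proof is the nonvanishing of a nonzero polynomial with rational coefficients in $\xi$ and the components of the $\boldsymbol u^{(a)}$ and $\boldsymbol v^{(c)}$. Hence one fixed algebraically independent sequence of parameters works for all finite index sets in a given dimension.

## 5 Extensions and limits

### 5.1 Other polynomial bases

A *polynomial product basis* consists of the functions $\Phi_{\boldsymbol k}(\boldsymbol x)=\prod_j\phi_{j,k_j}(x_j)$, where $\phi_{j,t}$ has degree exactly $t$ and is given by its monomial coefficients. Products of Legendre, Jacobi, or Hermite polynomials are examples.

**Theorem 5.1.** *Replace the numbers $\xi_b$ in (2.1) by independent uniform draws from $[-1,1]$. Then, for every polynomial product basis, Theorem 4.3 holds for $(\Phi_{\boldsymbol k}(\boldsymbol x))_{\boldsymbol x\in\mathcal X,\boldsymbol k\in I}$, with the bounds in its second part multiplied by $N^2$. The nodes do not depend on the basis.*

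*Proof.* Special properties of Chebyshev polynomials were used only in the tables and in Lemmas 2.2 and 4.1. All sets $K(\beta)$ have at most $N+1$ elements, so only $b\le N+1$ occurs.

By Horner's rule, the tables and the values $\phi_{j,k_j}(\xi_b)$ cost $O(dnBN+dnN^2)$ operations. The matrices in parts 2 and 3 of Lemma 2.2 are now invertible by Lemma 2.1. Dense linear algebra performs the three tasks of that lemma with an extra factor of at most $O(N^2)$. In place of Lemma 4.1, we use one product of a $B\times n$ by an $n\times B$ matrix for each $b$. ∎

### 5.2 Unknown index sets

The motivation in [14] is a dimension-incremental search for the index set, as in [21]. For exactly sparse polynomials and exact samples, Theorem 4.3 makes this search subquadratic without an exponential factor. The method of [9] also tolerates noise, but its runtime bound is of fifth order in the sparsity and exponential in the number of simultaneously active variables.

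**Corollary 5.2.** *Let $P$ have at most $n$ nonzero Chebyshev coefficients, at unknown positions in $\{0,\dots,N\}^d$. With probability one, $P$ can be recovered from at most $dn(N+1)$ adaptively chosen exact samples with $\tilde O(dn^\sigma+d^2Nn^\gamma)$ operations.*

*Proof.* We follow Zippel's scheme [24]. Let $I$ be the support of the coefficients, and draw $\boldsymbol w\in[-1,1]^d$ uniformly. Almost surely, $P_\alpha(\boldsymbol w_{>j})\ne0$ for all $j$ and all $\alpha\in I_j$.

Suppose that $I_{j-1}$ is known. For each $b\in[N+1]$, the polynomial $P(\,\cdot\,,\xi_b,\boldsymbol w_{>j})$ lies in $\mathrm C\Pi(I_{j-1})$ and has the coefficients $P_\beta(\xi_b,\boldsymbol w_{>j})$. One precomputation and $N+1$ reconstructions according to Theorem 4.3 give all these numbers. For $j=1$ they are samples themselves.

For each $\beta$, Lemma 2.2(2) with $K=\{0,\dots,N\}$ now yields the coefficients of $P_\beta(\,\cdot\,,\boldsymbol w_{>j})$. The coefficient of $T_t$ is nonzero precisely if $(\beta,t)\in I_j$. This determines $I_j$, and for $j=d$ it gives the coefficients of $P$. The case $P=0$ is detected at $j=1$. Summing the costs over $j$ completes the proof. ∎

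### 5.3 Perturbed sampling values

The rounds of Lemma 4.2 form a chain of length up to $B$, along which errors can grow. A constant amount of oversampling shortens this chain.

**Theorem 5.3.** *Let $I\subset\{0,\dots,N\}^d$ have $n\ge3$ elements, and let $\delta\in(0,1)$. There is a random set $\mathcal X'$ of fewer than $3n$ nodes such that, almost surely, $\boldsymbol C(\mathcal X',I)$ has a left inverse $\boldsymbol L$, and both matrices can be applied within the bounds of Theorem 5.1. With probability at least $1-\delta$,*

$$\|\boldsymbol L\|_{\infty\to\infty}\le\exp\Big(O\big(d^2N^2\log n\,\log(dn/\delta)\big)\Big).$$

*Proof.* We use independent $\xi_b$ as in Theorem 5.1 and keep the heavy and light prefixes. In the definition of $K_c(\beta)$, we round $s(\beta,t)$ up to a power of two. We also take $E(\beta)=\bar E(\beta)$ for every heavy $\beta$.

Let $h$ and $h_0$ be the numbers of heavy and terminal prefixes. The subtrees of the terminal prefixes are disjoint, so $Bh_0<n$. Counting as in Lemma 3.1, the number of nodes is at most

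$$B+2n+(h-1)B-(h-h_0)B<3n .$$

Every round is now either complete or has no unknowns. Hence the reconstruction works as before, with no special treatment of terminal prefixes.

Round $c$ uses only children whose rounded size is less than $c$. These are determined in rounds $c'$ with $\lceil\log_2c'\rceil<\lceil\log_2c\rceil$. Thus rounds with the same value of $\lceil\log_2c\rceil$ do not depend on each other. Since $b\le N$, the map $\boldsymbol L$ splits into $O(dN\log n)$ successive layers.

In each layer, every new number is a combination of $O(n)$ earlier ones. Each multiplier either has modulus at most one or is an entry of the inverse of a local matrix. The local matrices are the $\boldsymbol W_\alpha$, the matrices (4.3), and the matrices of the complete rounds. They have $O(dn)$ rows in total, and within each of them the rows belong to independent uniform nodes.

Fix a row with node $\boldsymbol w$, and let $\boldsymbol z$ be a unit vector orthogonal to the other rows of its matrix. The corresponding column of the inverse has Euclidean norm $1/|p(\boldsymbol w)|$, where $p=\sum_{\boldsymbol l}z_{\boldsymbol l}T_{\boldsymbol l}$. This polynomial is independent of $\boldsymbol w$ and has a coefficient of modulus at least $n^{-1/2}$.

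The Remez inequality [4, Section 5.1] gives $\|q\|_{L_\infty[-1,1]}\le(8/\lambda)^N\sup_S|q|$ for $\deg q\le N$ and every $S\subset[-1,1]$ of measure $\lambda>0$. Moreover, $\|q\|_{L_\infty[-1,1]}$ is at least half the modulus of each Chebyshev coefficient of $q$. Substituting one component of $\boldsymbol w$ therefore retains at least the fraction $\frac12(\eta/4)^N$ of the largest coefficient modulus, except with probability $\eta$. Consequently,

$$|p(\boldsymbol w)|\ge n^{-1/2}\,2^{-d}\,(\eta/4)^{dN}$$

except with probability $d\eta$.

Choose $\eta$ as a small constant multiple of $\delta/(d^2n)$ and take a union bound over the rows. Each layer then increases the largest modulus by a factor of at most $\exp(O(dN\log(dn/\delta)))$. Multiplying over the layers proves the bound. ∎

This estimate is far from good conditioning. It does show that polylogarithmically many additional digits in the samples suffice when $d$ and $N$ are polylogarithmic in $n$.

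### 5.4 An obstacle to almost linear complexity

The following reduction applies to every method as general as Theorem 5.1, whatever its nodes look like.

**Theorem 5.4.** *Suppose that an algorithm chooses nodes from $I$ alone and, for every polynomial product basis, almost surely evaluates at these nodes and reconstructs from them. Suppose that it takes $n^\kappa(dN)^{O(1)}$ operations, including all precomputation, for some $\kappa\ge1$. Then the size of a maximum cut in a graph with $\nu$ vertices can almost surely be computed with $2^{\kappa\nu/2}\nu^{O(1)}$ operations.*

*Proof.* After adding an isolated vertex if necessary, split the vertices into halves $V'$ and $V''=[d]$, where $d=\nu/2$. A cut is a pair $\boldsymbol\eta\in\{0,1\}^{V'}$, $\boldsymbol\zeta\in\{0,1\}^d$. Let vertex $j\in V''$ have $\Delta_j$ neighbors in $V'$, of which $t_j(\boldsymbol\eta)$ carry the value one. The size of the cut is

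$$\operatorname{cut}(\boldsymbol\eta,\boldsymbol\zeta)=\operatorname{cut}'(\boldsymbol\eta)+\operatorname{cut}''(\boldsymbol\zeta)+\sum_{j=1}^d\Big((1-\zeta_j)\,t_j(\boldsymbol\eta)+\zeta_j\big(\Delta_j-t_j(\boldsymbol\eta)\big)\Big),$$

where the first two terms count the cut edges inside the halves.

Put $\boldsymbol k(\boldsymbol\eta)=(t_j(\boldsymbol\eta)+2)_{j\in[d]}$, and let $I$ consist of $\{0,1\}^d$ and all $\boldsymbol k(\boldsymbol\eta)$. Then $n\le2^{d+1}$, and we may take $N=d+2$. Let $\mathcal X$ be the nodes chosen for $I$.

For $z>0$ and $\varepsilon\in\mathbb R$ define

$$\phi_{j,t+2}(x)=z^t+z^{\Delta_j-t}x+\varepsilon x^{t+2},\qquad0\le t\le\Delta_j,$$

and use monomials in all other degrees. For $\varepsilon\ne0$ this is a polynomial product basis. Let

$$P_\varepsilon=\sum_{\boldsymbol\eta}z^{\operatorname{cut}'(\boldsymbol\eta)}\,\Phi_{\boldsymbol k(\boldsymbol\eta)} .$$

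The value of $P_\varepsilon$ at each node is a polynomial of degree at most $d$ in $\varepsilon$. Evaluating for $\varepsilon=1,\dots,d+1$ and extrapolating therefore gives $P_0$ on $\mathcal X$.

The polynomial $P_0$ is multilinear, so it belongs to the span indexed by $I$ in the basis with $\varepsilon=1$. One reconstruction returns its coefficient of $\boldsymbol x^{\boldsymbol\zeta}$ for every $\boldsymbol\zeta$. This coefficient equals

$$\sum_{\boldsymbol\eta}z^{\operatorname{cut}(\boldsymbol\eta,\boldsymbol\zeta)-\operatorname{cut}''(\boldsymbol\zeta)} .$$

Multiplying by $z^{\operatorname{cut}''(\boldsymbol\zeta)}$ and summing yields $G(z)=\sum_{\boldsymbol\eta,\boldsymbol\zeta}z^{\operatorname{cut}(\boldsymbol\eta,\boldsymbol\zeta)}$. The values at $z=1,\dots,\nu^2$ determine the polynomial $G$, and its degree is the size of a maximum cut. ∎

Williams' algorithm [23] computes a maximum cut with $2^{(\omega/3+o(1))\nu}$ operations, which corresponds to $\kappa=2\omega/3$. Any $\kappa<4/3$ would thus beat it even if $\omega=2$. With the bound $\omega\le9/4$, his running time corresponds to $\kappa=3/2$, while Theorem 5.1 achieves every $\kappa>13/8$. The reduction says nothing about methods that work only for the Chebyshev basis.

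## Conclusion

In exact arithmetic, the factor $2^d$ from the mirrored index set can be removed from the number of nodes and from the transform cost while the latter stays subquadratic. Every span of $n$ multivariate Chebyshev polynomials has $n$ interpolation nodes that are found in almost linear time and admit such an evaluation and reconstruction.

Theorem 5.4 indicates that an almost linear algorithm would have to use properties specific to Chebyshev polynomials. We do not know whether one exists.
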